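\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Local zCDP Estimation via Pure Differentially Private Mechanisms:\\
A General Reduction and Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
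We study how much can be learned in the local model under $\rho$-zero-concentrated differential privacy (zCDP). Given a $\rho$-zCDP randomizer on a finite domain and an input distribution, we construct a $\rho$-zCDP randomizer that is also \emph{pure} $\eps$-DP and keeps an absolute constant fraction of the Fisher information at that distribution, in every direction. As $\rho\to\infty$ it has $\eps=(3+o(1))\rho$, and the constant $3$ is optimal. For $\rho\ge1$, we also express the best information attainable under zCDP in terms of that attainable under pure DP, up to a factor $O(\rho^2)$.

For estimating a distribution on $k$ symbols in squared error, as the number of users tends to infinity, we give a formula for the minimax risk. It is exact for $k\le e^{3\rho}+1$, asymptotically exact as $k\to\infty$, and always correct within a factor $6/5$. On large alphabets the optimal variance per symbol behaves as $e^{-2\rho}$ for large $\rho$, against $1/\rho$ for the Gaussian mechanism. We also characterize the tight zCDP parameter of $k$-Randomized Response for every $k$, answering a question of Harrison and Manurangsi.
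\end{abstract}

\renewcommand{\arraystretch}{1.5}
\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Mechanism & $\rho\to0$ & $\rho=1$ & $\rho\to\infty$ & Reference\\ \hline
Gaussian & $1/\rho$ & $1$ & $1/\rho$ & \cite{BS16}\\ \hline
RAPPOR, tight accounting & $1/\rho+O(1)$ & $0.84$ & $\sim e^{-\rho/2}$ & \cite{HM26}\\ \hline
Subset selection, generic accounting & $\sim 2/\rho$ & $1.38$ & $\sim 4e^{-\rho}$ & \cite{YB18,Ste24}\\ \hline
Optimal $\rho$-zCDP protocol & $\frac1\rho-\frac{1+o(1)}{\sqrt{2\rho}}$ & $0.20$ & $\sim e^{-2\rho}$ & Corollary~\ref{cor:V}\\ \hline
\end{tabular}
\caption{Variance per symbol and per user for distribution estimation under local $\rho$-zCDP, as $k\to\infty$. The first three rows use the usual unbiased linear estimators. The column $\rho=1$ contains rounded numerical evaluations.}
\label{tab:main}
\end{table}

\section{Introduction}

In the local model of differential privacy (DP) \cite{DMNS06,KLNRS11}, users randomize their own data. When a user reports many times, it is convenient to keep the budget in zero-concentrated DP (zCDP) \cite{BS16}. This raises the question of which randomizer should be run on a given zCDP budget.

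One candidate is the Gaussian mechanism. Another is a pure $\eps$-DP randomizer, charged either at the worst-case rate of Steinke \cite{Ste24} or at its own tight rate. Harrison and Manurangsi \cite{HM26} computed the tight rates of several standard mechanisms. In each case that they solved, the rate is the KL divergence. They also found an exception: for $k$-Randomized Response ($k$-RR) with large $k$, the worst R\'enyi order exceeds one. They left its tight rate open.

We resolve this case (Theorem~\ref{thm:three}) and show that it governs the statistical power of local zCDP. Our main results are as follows.
\begin{itemize}
\item \emph{Pure randomizers suffice.} At any given input distribution on a finite domain, every $\rho$-zCDP randomizer is matched in Fisher information, up to an absolute constant, by one that is both $\rho$-zCDP and $\eps$-DP. Here $\eps=(3+o(1))\rho$ as $\rho\to\infty$, and $3$ cannot be lowered (Theorem~\ref{thm:pure}, Proposition~\ref{prop:three}). It matters that $\rho$ is unchanged, because the information can be exponential in $\rho$.
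\item \emph{An exchange formula.} For $\rho\ge1$ and any such problem, the best information under $\rho$-zCDP is within a factor $O(\rho^2)$ of $\sup_{\rho\le\eps\le3\rho}e^{-(\eps-\rho)^2/(4\rho)}I^{\rm DP}(\eps)$, where $I^{\rm DP}(\eps)$ is the best information under $\eps$-DP (Theorem~\ref{thm:exchange}).
\item \emph{Sharp constants.} For large-sample distribution estimation in squared error, subset selection in which users may abstain is optimal among all interactive protocols, up to the rounding of the subset size (Theorem~\ref{thm:sharp}). Table~\ref{tab:main} compares it with the standard choices.
\end{itemize}

Under pure DP, subset selection \cite{WHW16,YB18} has the optimal asymptotic risk for distribution estimation, as shown by Ye and Barg \cite{YB18}; see also \cite{Pan26}. Closest to Theorem~\ref{thm:sharp} is the work of Shvets \cite{Shv26}, who studies sharp minimax channel design under a R\'enyi constraint of one fixed order, and from whom we take the term ``thinning''. Under zCDP all orders are constrained at once, and the binding order depends on the mechanism. Duchi and Ruan \cite{DRu18} and Duchi and Rogers \cite{DRo19} prove lower bounds under local R\'enyi DP. The latter show that it does not improve on the pure DP rate for estimating the mean of a bounded vector. For distribution estimation, in contrast, we find a gain that is exponential in $\rho$. Finally, Bun, Nelson and Stemmer \cite{BNS18} convert approximate local DP protocols into pure ones. Their conversion approximates the output distribution, which ours does not. Applied to zCDP, however, it gives an $\eps$ that grows with the number of users, and it does not preserve $\rho$.

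\paragraph{Features of the optimum.} A single R\'enyi order, depending on $k$ and $\rho$, certifies our lower bound for distribution estimation. Whenever the optimal subset size exceeds one, this order is at least two. So the best mechanisms on large alphabets are among those for which zCDP and KL divergence disagree.

\section{Preliminaries}

\subsection{Privacy and Information}

\paragraph{Privacy notions.} A \emph{randomizer} $M$ assigns an output law $P_x$ to each $x$ in a finite set $\cX$. We write $\mathrm D_\alpha$ for the R\'enyi divergence, with $\mathrm D_1$ the KL divergence.

\begin{definition}[\cite{DMNS06,BS16}]
$M$ is \emph{$\eps$-DP} if $P_x\le e^\eps P_{x'}$ for all $x,x'$. It is \emph{$\rho$-zCDP} if $\mathrm D_\alpha(P_x\|P_{x'})\le\alpha\rho$ for all $x,x'$ and $\alpha\ge1$.
\end{definition}

Throughout, $h=\eps/2$. For $\alpha>1$ put
\[
H_\alpha(P\|Q)=\frac{e^{(\alpha-1)\mathrm D_\alpha(P\|Q)}-1}{\alpha-1},\qquad
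B_\alpha=\frac{e^{\rho\alpha(\alpha-1)}-1}{\alpha-1},\qquad
G_\alpha(\eps)=\frac{2\sinh(\alpha h)\sinh((\alpha-1)h)}{(\alpha-1)\sinh h}.
\]
At $\alpha=1$ we use the limits $\mathrm D_1$, $\rho$ and $\eps$. Thus $\rho$-zCDP means $H_\alpha\le B_\alpha$ for all $\alpha\ge1$. The divergence $H_\alpha$ is jointly convex.

\begin{proposition}[\cite{BS16,Ste24}]\label{prop:generic}
An $\eps$-DP randomizer satisfies $\mathrm D_\alpha\le\min\{\eps,\alpha\eps^2/2\}$ and $H_\alpha\le\tanh(h)\,G_\alpha(\eps)$ for all $\alpha\ge1$.
\end{proposition}

\paragraph{Information.} Fix a distribution $\theta$ on $\cX$ with full support, and write $\ip fg=\sum_x\theta_xf_xg_x$. A \emph{score} is a function $f$ on $\cX$ with $\ip f1=0$. Let $\bar P=\sum_x\theta_xP_x$ and $W_x=\mathrm dP_x/\mathrm d\bar P$, so that $\ip1W=1$ almost surely.

\begin{definition}
The \emph{information} of $M$ about a score $f$ is $I_M(f)=\int\ip f{W(y)}^2\dd\bar P(y)$.
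\end{definition}

If a smooth model passes through $\theta$ with score $f$ in some direction, then $I_M(f)$ is the Fisher information of the output in that direction. An inequality that holds for all scores is therefore an inequality between Fisher information matrices, for every such model.

\paragraph{Mixtures.} A \emph{mixture} picks a randomizer independently of the input, runs it, and reveals the choice. Both $H_\alpha$ and $I_M(f)$ are averaged under mixtures. In particular, mixtures preserve $\rho$-zCDP; they also preserve $\eps$-DP. To \emph{thin} $M$ at rate $\pi$ is to run it with probability $\pi$ and output $\bot$ otherwise. This multiplies $H_\alpha$ and $I_M(f)$ by $\pi$.

\subsection{Two Classical Tools}

\begin{lemma}[Rule of signs {\cite[Part V, Ch.~1]{PS76}}]\label{lem:signs}
Let $S$ be a nonzero step function with compact support in $(0,\infty)$ and $r$ sign changes. Then $c\mapsto\int S(w)w^{c-1}\dd w$ has at most $r$ real zeros, counted with multiplicity.
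\end{lemma}

\begin{lemma}[van Trees inequality \cite{GL95}]\label{lem:vt}
Suppose that a smooth model with a $d$-dimensional parameter has Fisher information of trace at most $\tau$ throughout a ball. Then every estimator has worst-case mean squared error at least $d^2/(\tau+\tau_0)$, where $\tau_0<\infty$ depends only on the ball.
\end{lemma}

\section{$k$-Randomized Response and Other Three-Point Mechanisms}

Call $M$ a \emph{three-point mechanism} with parameters $\eps,\delta>0$ if, for all $x\ne x'$, the function $\log(\mathrm dP_x/\mathrm dP_{x'})$ takes values in $\{-\eps,0,\eps\}$ and $P_x,P_{x'}$ have total variation distance $\delta$. Examples are $k$-RR, with $\delta=\frac{e^\eps-1}{e^\eps+k-1}$; RAPPOR \cite{EPK14}, with $\delta=\tanh(\eps/4)$; and optimized unary encoding \cite{WBLJ17}, with $\delta=\frac12\tanh(\eps/2)$. Define
\[
\Delta(\rho,\eps)=\min_{\alpha\ge1}\frac{B_\alpha}{G_\alpha(\eps)} .
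\]

\begin{theorem}[zCDP of three-point mechanisms]\label{thm:three}
The minimum defining $\Delta(\rho,\eps)$ is attained at a unique order. A three-point mechanism is $\rho$-zCDP if and only if $\delta\le\Delta(\rho,\eps)$. Its tight zCDP parameter is the maximum over $\alpha\ge1$ of the strictly unimodal function
\[
\frac{\mathrm D_\alpha}{\alpha}=\frac{\log\left(1+(\alpha-1)\delta G_\alpha(\eps)\right)}{\alpha(\alpha-1)} .
\]
This maximum equals the KL divergence $\delta\eps$ if and only if $\delta\ge\coth(\eps/2)-2/\eps$.
\end{theorem}

For $k$-RR, the last condition rearranges to
\[
k\le\frac{2(e^\eps-1)(e^\eps-1-\eps)}{\eps(e^\eps+1)-2e^\eps+2}.
\]
It was shown in \cite{HM26} that this condition is necessary, and that $k\le6$ is sufficient. Above the threshold, unimodality allows the tight parameter to be computed by ternary search.

\subsection{RDP Bound Derivation}

Under $P_x$, the privacy loss equals $\pm\eps$ with probability $\delta e^{\pm h}/(2\sinh h)$. Hence
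\begin{equation}\label{eq:three}
(\alpha-1)H_\alpha(P_x\|P_{x'})=\delta\,\frac{\cosh((\alpha-\frac12)\eps)-\cosh h}{\sinh h}=(\alpha-1)\,\delta\,G_\alpha(\eps).
\end{equation}

\subsection{From RDP to zCDP}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The criterion $\delta\le\Delta$ and the formula for $\mathrm D_\alpha$ follow from \eqref{eq:three}. Put $u=\alpha(\alpha-1)$ and
\[
\phi(u)=(\alpha-1)G_\alpha(\eps)=\frac{\cosh(\eps\sqrt{u+1/4})-\cosh h}{\sinh h}.
\]
By the product formula for $\sinh$, the derivative $\phi'(u)$ is a positive multiple of $\prod_{j\ge1}\bigl(1+\frac{\eps^2(u+1/4)}{\pi^2j^2}\bigr)$. It is therefore strictly log-concave.

For arbitrary $\rho,\delta>0$, let $D(u)=e^{\rho u}-1-\delta\phi(u)$. Then $D(0)=0$, and $D'$ has the sign of
\[
\ell(u)=\log\rho+\rho u-\log(\delta\phi'(u)),
\]
which is strictly convex and tends to $\infty$. So $D$ increases, then decreases, then increases, where the first two phases may be empty. Consequently $\{u>0:D(u)\le0\}$ is an interval, possibly empty, in whose interior $D<0$.

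This set is both $\{u:\log(1+\delta\phi(u))/u\ge\rho\}$ and $\{u:(e^{\rho u}-1)/\phi(u)\le\delta\}$. Varying $\rho$ shows that $\mathrm D_\alpha/\alpha$ is strictly quasi-concave. Varying $\delta$ shows that $B_\alpha/G_\alpha$ is strictly quasi-convex. These continuous functions tend to $0$ and $\infty$ respectively, so the maximum and the minimum are uniquely attained.

Finally, let $\rho=\delta\eps$. Since $\phi'(0)=\eps$, we have $\ell(0)=0$. Thus $D\ge0$ on $[0,\infty)$ if and only if $\ell'(0)\ge0$, that is, $\rho\ge(\log\phi')'(0)=\eps\coth h-2$.
\end{proof}

For $u\ge\rho$, write $\gamma(u)=e^{-(u-\rho)^2/(4\rho)}$.

\begin{lemma}\label{lem:Delta}
If $\eps\ge\rho$, then $(1-e^{-\eps})\frac\rho\eps\,\gamma(\eps)\le\Delta(\rho,\eps)\le\gamma(\eps)$. If $1\le\rho\le\eps\le3\rho$, then $\Delta(\rho,\eps)\ge\gamma(\eps)/5$, and any $\eps$-DP randomizer thinned at rate $\gamma(\eps)/5$ is $\rho$-zCDP.
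\end{lemma}

\begin{proof}
Let $t=\alpha-1$, $a=\rho t(t+1)$ and $b=t\eps$. Then
\begin{equation}\label{eq:ratio}
\frac{B_\alpha}{G_\alpha(\eps)}=e^{a-b}\cdot\frac{1-e^{-a}}{1-e^{-b}}\cdot\frac{1-e^{-\eps}}{1-e^{-\alpha\eps}} .
\end{equation}
The last factor lies in $[1-e^{-\eps},1]$. If $a\ge b$, the first two factors are at least $1$. If $a\le b$, the middle factor lies in $[a/b,1]\subseteq[\rho/\eps,1]$. Moreover $e^{a-b}\ge\gamma(\eps)$, with equality at $t=(\eps-\rho)/(2\rho)$, where $a\le b$. This proves the first claim. The second follows from $(1-e^{-1})/3>1/5$ and Proposition~\ref{prop:generic}.
\end{proof}

The tight parameter $\rho$ of a three-point mechanism solves $\Delta(\rho,\eps)=\delta$. By Lemma~\ref{lem:Delta}, for $k$-RR with fixed $\eps$ it is $(1+o(1))\,\eps^2/(4\log k)$ as $k\to\infty$.

\section{General Estimation Problems}

In this section $C$ denotes an absolute constant, which may change from line to line. It does not depend on $\rho$, $\cX$ or $\theta$.

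\begin{theorem}[Pure randomizers suffice]\label{thm:pure}
Let $\theta$ have full support on a finite set $\cX$, and let $M$ be $\rho$-zCDP. There is a randomizer $M'$, depending on $M$ and $\theta$, that is both $\rho$-zCDP and $\eps(\rho)$-DP and satisfies $I_M(f)\le C\,I_{M'}(f)$ for every score $f$. Here
\[
\eps(\rho)=\begin{cases}\sqrt\rho&\text{if }\rho\le1,\\ 3\rho+2\sqrt{\rho\log\rho}+2&\text{if }\rho>1.\end{cases}
\]
\end{theorem}

Simply truncating the likelihood ratios does not prove this, since all the information about a particular score may lie in the truncated part.

Next, fix scores $f_1,\dots,f_d$. Let $I^{\rm zCDP}(\rho)$ and $I^{\rm DP}(\eps)$ be the suprema of $\sum_iI_M(f_i)$ over $\rho$-zCDP and over $\eps$-DP randomizers. For $\rho\le1$, Theorem~\ref{thm:pure} and Proposition~\ref{prop:generic} give $I^{\rm zCDP}(\rho)=\Theta(I^{\rm DP}(\sqrt\rho))$. For larger budgets we have the following.

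\begin{theorem}[Exchange formula]\label{thm:exchange}
Let $\rho\ge1$ and $J=\sup_{\rho\le\eps\le3\rho}e^{-(\eps-\rho)^2/(4\rho)}I^{\rm DP}(\eps)$. Then
\[
J/5\le I^{\rm zCDP}(\rho)\le C\rho^2J .
\]
\end{theorem}

\subsection{Construction of Pure Randomizers}

Let $Q$ be a probability measure, and let $g=(g_x)_{x\in\cX}$ be functions with $0\le g_x\le K$ and $\int g_x\dd Q\le1$. On input $x$, the randomizer $N_g$ outputs a point with density $(1+g_x)/4$ with respect to $Q$, and outputs $\bot$ with the remaining probability.

\begin{lemma}\label{lem:blanket}
$N_g$ is $\log(1+K)$-DP, and $I_{N_g}(f)\ge\frac14\int\frac{\ip fg^2}{1+\ip1g}\dd Q$ for every score $f$.
\end{lemma}

\begin{proof}
Likelihood ratios are at most $1+K$ away from $\bot$. At $\bot$ they are at most $3/(3-\min\{K,1\})\le1+K$. The stated lower bound is the contribution to $I_{N_g}(f)$ of the outputs other than $\bot$.
\end{proof}

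The next lemma is the main step. It merges any number of small subsets of $\cX$ into one pure randomizer, and it does so for all scores at once.

\begin{lemma}[Merging small sets]\label{lem:merge}
Let $\eps\ge1$. Let $\nu(A)\ge0$ be weights on the sets $A\subseteq\cX$ with $\theta(A)\le e^{-\eps}$, such that $\nu_x:=\sum_{A\ni x}\nu(A)\le1$ for all $x$. Then there is an $\eps$-DP randomizer $N$ such that, for every score $f$,
\[
I_N(f)\ge\frac{e^\eps}{64}\,\Lambda,\qquad\text{where }\Lambda=\sum_A\nu(A)\ip f{\one_A}^2 .
\]
\end{lemma}

\begin{proof}
Let $K=e^\eps-1$ and $\lambda=1/K$. Let $Q$ be the law of independent Poisson variables $\xi_A$ with means $\lambda\nu(A)$, and let $U$ be the union of the sets with $\xi_A\ge1$. Define
\[
g_x=Ke^{\lambda(\nu_x-1)}\one\{x\in U\}.
\]
Then $0\le g_x\le K$ and $\E g_x\le K\lambda\nu_x\le1$. So $N=N_g$ is $\eps$-DP.

Fix $f$ with $\Lambda>0$, and put $Z=\sum_A\ip f{\one_A}(\xi_A-\lambda\nu(A))$. Then $\E Z^2=\lambda\Lambda$. The covariance of $\xi_A$ and $\one\{x\in U\}$ is $\lambda\nu(A)e^{-\lambda\nu_x}$ if $x\in A$, and zero otherwise. Hence
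\[
\E[Z\ip fg]=e^{-\lambda}\Lambda .
\]
Also $\ip1g\le K\sum_A\xi_A\theta(A)$. The third central moment of a Poisson variable equals its mean, so
\[
\E[Z^2(1+\ip1g)]\le\lambda\Lambda\Bigl(1+\sum_A\nu(A)\theta(A)\Bigr)+\sum_A\nu(A)\theta(A)\ip f{\one_A}^2\le3\lambda\Lambda .
\]
Here we used $\sum_A\nu(A)\theta(A)=\sum_x\theta_x\nu_x\le1$ and $\theta(A)\le\lambda$. Lemma~\ref{lem:blanket} and Cauchy--Schwarz now give
\[
I_N(f)\ge\frac14\cdot\frac{(e^{-\lambda}\Lambda)^2}{3\lambda\Lambda}=\frac{e^{-2\lambda}K}{12}\Lambda\ge\frac{e^\eps}{64}\Lambda,
\]
because $\lambda\le1/(e-1)$ and $K\ge(1-e^{-1})e^\eps$.
\end{proof}

\subsection{From zCDP to Pure DP}

Let $M$ be $\rho$-zCDP. Convexity of $H_{1+t}$ in its second argument gives
\begin{equation}\label{eq:moment}
\int W_x^{1+t}\dd\bar P\le e^{\rho t(t+1)}\qquad(t\ge0).
\end{equation}
By Markov's inequality, $P_x(W_x>e^u)\le\gamma(u)$ for $u\ge\rho$.

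Suppose that $\rho\ge1$. We cut $W$ into layers. For $j\ge0$ put
\[
u_j=\rho+j,\qquad W^j_x=W_x\one\{e^{u_j}<W_x\le e^{u_j+1}\},\qquad \eps_j=\min\{u_j,3\rho\},\qquad w_j=e^{-(u_j-\eps_j)^2/(8\rho)}.
\]
Below, $\|\cdot\|$ is the norm of $L^2(\bar P)$.

\begin{lemma}\label{lem:layers}
Let $\rho\ge1$ and $m\ge0$. There is a randomizer $L_m$ such that, for every score $f$,
\[
\Bigl\|\sum_{j\ge m}\ip f{W^j}\Bigr\|^2\le C\Bigl(\sum_{j\ge m}w_j\Bigr)^2I_{L_m}(f).
\]
It is a mixture over $j\ge m$ of $\eps_j$-DP randomizers thinned at rates $\gamma(\eps_j)/5$. In particular, it is $\rho$-zCDP and $3\rho$-DP.
\end{lemma}

\begin{proof}
Fix $j$. For $0<r<e^{u_j+1}$, let $A(y,r)=\{x:W^j_x(y)>r\}$. Since $\ip1W=1$, we have $\theta(A(y,r))\le e^{-u_j}\le e^{-\eps_j}$. Let $\nu$ be the image of the measure $\mathrm d\bar P(y)\dd r/\gamma(u_j)$ under $(y,r)\mapsto A(y,r)$. Then $\nu_x=\int W_x^j\dd\bar P/\gamma(u_j)\le1$. Let $N_j$ be the $\eps_j$-DP randomizer given by Lemma~\ref{lem:merge}.

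Since $W^j(y)=\int\one_{A(y,r)}\dd r$, Cauchy--Schwarz gives
\[
\|\ip f{W^j}\|^2\le e^{u_j+1}\gamma(u_j)\sum_A\nu(A)\ip f{\one_A}^2\le64e\cdot e^{u_j-\eps_j}\gamma(u_j)\,I_{N_j}(f).
\]
Expanding the square shows that $e^{u_j-\eps_j}\gamma(u_j)=w_j^2\gamma(\eps_j)$. Let $N_j'$ be $N_j$ thinned at rate $\gamma(\eps_j)/5$. It is $\rho$-zCDP by Lemma~\ref{lem:Delta}, and $\|\ip f{W^j}\|^2\le Cw_j^2I_{N_j'}(f)$.

Let $L_m$ run $N'_j$ with probability proportional to $w_j$, for $j\ge m$. The claim follows from the triangle inequality and
\[
\Bigl(\sum_{j\ge m} w_j\sqrt{I_{N_j'}(f)}\Bigr)^2\le\Bigl(\sum_{j\ge m} w_j\Bigr)\sum_{j\ge m} w_jI_{N_j'}(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
The lower bound follows by thinning, using Lemma~\ref{lem:Delta}. For the upper bound, write $W=W^-+\sum_{j\ge0}W^j$, where $W_x^-=W_x\one\{W_x\le e^\rho\}$. Apply Lemma~\ref{lem:blanket} with $Q=\bar P$ and $g=(1-e^{-\rho})W^-$, noting that $\ip1g\le1$. This gives $\sum_i\|\ip{f_i}{W^-}\|^2\le CI^{\rm DP}(\rho)\le CJ$. For the other layers use Lemma~\ref{lem:layers} with $m=0$, together with $\sum_iI_{L_0}(f_i)\le J$ and $\sum_{j\ge0}w_j\le2\rho+2+\sqrt{2\pi\rho}$.
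\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
We treat large and small budgets separately.

\paragraph{Case I: $\rho>1$.} Let $m$ be the least index with $u_m\ge3\rho+2\sqrt{\rho\log\rho}$. Then
\[
\sum_{j\ge m}w_j\le\rho^{-1/2}\sum_{i\ge0}e^{-i^2/(8\rho)}\le\rho^{-1/2}(1+\sqrt{2\pi\rho})\le4 .
\]
So $L_m$ accounts for the layers $j\ge m$ at a constant loss.

For the remaining part, take $g_x=W_x\one\{W_x\le e^{u_m}\}$ and $Q=\bar P$. By Lemma~\ref{lem:blanket}, $N_g$ is $\eps(\rho)$-DP and $\|\ip fg\|^2\le8I_{N_g}(f)$. Let $N'$ be $N_g$ thinned at rate $1/18$. We claim that $N'$ is $\rho$-zCDP.

For $\alpha\ge7$ we have $\mathrm D_\alpha\le\eps(\rho)\le7\rho\le\alpha\rho$. Now let $\alpha=1+t$ with $0<t\le6$. The likelihood ratio of $N_g(x)$ to $N_g(x')$ is at most $1+g_x$ away from $\bot$, and at most $2$ at $\bot$. We use $g_x\le W_x$, the inequality $(1+w)^{1+t}\le2^t(1+w^{1+t})$, and \eqref{eq:moment}:
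\begin{align*}
tH_\alpha(N_g(x)\|N_g(x'))&\le\frac14\int(1+W_x)\bigl((1+W_x)^t-1\bigr)\dd\bar P+(2^t-1)\\
&\le\frac{2^t}4\bigl(e^{\rho t(t+1)}-1\bigr)+\frac32(2^t-1)\ \le\ 18\bigl(e^{\rho t(t+1)}-1\bigr).
\end{align*}
The last step uses $2^t\le64$ and $2^t\le e^{\rho t(t+1)}$. The order $\alpha=1$ follows by continuity, which proves the claim.

Let $M'$ be the even mixture of $N'$ and $L_m$. It has both privacy properties, and
\[
I_M(f)\le2\|\ip fg\|^2+2\Bigl\|\sum_{j\ge m}\ip f{W^j}\Bigr\|^2\le CI_{M'}(f).
\]

\paragraph{Case II: $\rho\le1$.} Here the Gaussian rounding behind the little Grothendieck inequality suffices (see \cite{Nes98}). By \eqref{eq:moment}, $\|W_x-1\|^2\le e^{2\rho}-1\le7\rho$. Let $(Z_x)$ be a centered Gaussian vector with covariances $\int(W_x-1)(W_{x'}-1)\dd\bar P/(7\rho)$. Then $\E\ip fZ^2=I_M(f)/(7\rho)$.

Add independent Gaussian noise to each coordinate to obtain variables $Z_x'$ of variance one. Let $Q$ be the law of $Z'$ and put $g_x=\sqrt\rho\,\one\{Z_x'>0\}$. Then $N_g$ is $\sqrt\rho$-DP, and hence $\rho$-zCDP. Since $\E[Z_{x'}\one\{Z_x'>0\}]=\Cov(Z_{x'},Z_x)/\sqrt{2\pi}$, we have
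\[
\E[\ip fZ\ip fg]=\sqrt{\rho/(2\pi)}\ \E\ip fZ^2 .
\]
Cauchy--Schwarz gives $\E\ip fg^2\ge I_M(f)/(14\pi)$. By Lemma~\ref{lem:blanket}, we may take $M'=N_g$.
\end{proof}

\section{Distribution Estimation}

Now $n$ users hold independent samples from an unknown distribution $\theta$ on $[k]$, where $k\ge2$. We allow any interactive local protocol with independent private coins, and we include public coins in the transcript $\tau$. We use only that $\tau$ then has a density of the form $\prod_{j=1}^ng_j(\tau,x_j)$. The protocol is $\rho$-zCDP if changing one user's input changes the law of $\tau$ by at most $\alpha\rho$ in $\mathrm D_\alpha$, for all $\alpha\ge1$. Define
\[
R^*(k,\rho)=\lim_{n\to\infty}\ n\cdot\inf\ \sup_\theta\ \E\|\hat\theta-\theta\|_2^2,
\]
where the infimum is over such protocols and all estimators. Lemma~\ref{lem:risk} shows that the limit exists.

\emph{Subset selection} with parameters $(s,\eps)$ outputs a subset of $[k]$ of size $s$. Subsets containing the input are $e^\eps$ times as likely as the others. For $s=1$ it is $k$-RR. Writing $v=1/(e^\eps-1)$, it is a three-point mechanism with total variation distance
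\[
\delta_s(\eps)=\frac{s(k-s)}{(k-1)(s+kv)} .
\]
By Theorem~\ref{thm:three}, thinning it at rate $\min\{1,\Delta(\rho,\eps)/\delta_s(\eps)\}$ makes it $\rho$-zCDP. We will see that its risk is then
\[
r_k(s,\eps)=\Bigl(1-\frac1k\Bigr)\frac{s+kv}{\min\{\delta_s(\eps),\Delta(\rho,\eps)\}} .
\]

\begin{theorem}[Minimax risk]\label{thm:sharp}
For all $k\ge2$ and $\rho>0$, the function $r_k$ attains its minimum $r^*$ over real $s\in[1,k)$ and $\eps>0$. For any minimizer $(s_*,\eps_*)$,
\[
r^*\le R^*(k,\rho)\le\Bigl(1+\min\Bigl\{\frac15,\frac1{2s_*^2}\Bigr\}\Bigr)r^* .
\]
If $s_*$ is an integer, then $R^*(k,\rho)=r^*$, and thinned subset selection attains this risk. If $k\le e^{3\rho}+1$, then $s_*=1$, so thinned $k$-RR is optimal.
\end{theorem}

\begin{corollary}[Rates]\label{cor:rates}
For $\rho\le1$ we have $R^*(k,\rho)=\Theta(k/\rho)$. For $\rho\ge1$, up to absolute constant factors,
\[
R^*(k,\rho)\asymp\begin{cases}1&\text{if }\log k\le\rho,\\ e^{(\log k-\rho)^2/(4\rho)}&\text{if }\rho\le\log k\le3\rho,\\ ke^{-2\rho}&\text{if }\log k\ge3\rho.\end{cases}
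\]
\end{corollary}

For comparison, pure DP with $\eps=\rho\ge1$ has risk of order $\max\{1,ke^{-\rho}\}$ \cite{YB18}.

\begin{corollary}[Large alphabets]\label{cor:V}
For fixed $\rho$, both $R^*(k,\rho)/k$ and $r^*/k$ converge as $k\to\infty$ to
\[
V(\rho)=\inf_{0<q<1,\ \eps>0}\ \max\left\{\frac{(q+v)^2}{q(1-q)},\ \frac{q+v}{\Delta(\rho,\eps)}\right\}.
\]
Moreover, $V(\rho)=(1+o(1))e^{-2\rho}$ as $\rho\to\infty$, and $V(\rho)=\frac1\rho-\frac{1+o(1)}{\sqrt{2\rho}}$ as $\rho\to0$.
\end{corollary}

\subsection{Risk Bound Derivation}

From now on, $\bar P$ and $W$ refer to the uniform distribution on $[k]$. Let
\[
T(M)=\int\frac1k\sum_{i=1}^k(W_i-1)^2\dd\bar P,
\]
and let $T^*$ be its supremum over $\rho$-zCDP randomizers. The following reduction uses standard arguments; compare \cite{YB18,BCO20}.

\begin{lemma}\label{lem:risk}
$R^*(k,\rho)=(k-1)^2/(kT^*)$. Every $\rho$-zCDP randomizer with $T(M)>0$ yields a non-interactive protocol with mean squared error at most $(k-1)^2/(nkT(M))$.
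\end{lemma}

\begin{proof}
Precede $M$ by a uniformly random permutation of $[k]$, which is revealed. This preserves privacy and $T=T(M)$, and it makes $W_1,\dots,W_k$ exchangeable under $\bar P$. Since $\sum_i(W_i-1)=0$, the mean of $W_i-1$ under $P_x$ is $T$ if $i=x$, and $-T/(k-1)$ otherwise. So $\frac1k+\frac{k-1}{kT}(W_i-1)$ is an unbiased estimate of $\theta_i$. By exchangeability, $\sum_i(W_i-1)^2$ has mean $kT$ under every $P_x$. The total variance is thus at most $(k-1)^2/(kT)$. Averaging over the users gives the upper bound.

For the lower bound, fix $\eta\in(0,1)$ and a ball of distributions satisfying $\theta_i\ge(1-\eta)/k$. In a direction $z$ with $\sum_iz_i=0$, the score of the transcript is $\sum_jS_j$, where
\[
S_j=\frac{\sum_iz_ig_j(\tau,i)}{\sum_i\theta_ig_j(\tau,i)} .
\]
For $j\ne l$ we have $\E[S_jS_l]=\sum_{i,i'}z_iz_{i'}=0$. Consider the randomizer that maps $x_j$ to $\tau$ when the other inputs are drawn from $\theta$. It is $\rho$-zCDP by joint convexity. In terms of its likelihood ratios,
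\[
\E S_j^2=\int\frac{(\sum_iz_iW_i)^2}{\sum_i\theta_iW_i}\dd\bar P .
\]
The denominator is at least $1-\eta$. Summing over an orthonormal basis of directions and over $j$, the Fisher information has trace at most $nkT^*/(1-\eta)$. Apply Lemma~\ref{lem:vt} with $d=k-1$. Then let $n\to\infty$, and finally $\eta\to0$.
\end{proof}

For subset selection, $T$ equals $T_s:=s(k-s)/(s+kv)^2$. Thinning multiplies $T$ by its rate, which gives the formula for $r_k$.

\subsection{Reduction to Two Levels}

For a positive random variable $X$ with finitely many values and mean one, put
\[
C_\alpha(X)=\frac{\E X^\alpha\cdot\E X^{1-\alpha}-1}{\alpha-1},\qquad C_1(X)=\E[X\log X]-\E\log X .
\]
Let $X_y$ be a uniformly chosen entry of $(W_1(y),\dots,W_k(y))$. If $M$ is $\rho$-zCDP, these entries are almost surely positive, and
\begin{equation}\label{eq:budget}
T(M)=\int\Var(X_y)\dd\bar P,\qquad\int C_\alpha(X_y)\dd\bar P=\frac1{k^2}\sum_{i,j}H_\alpha(P_i\|P_j)\le\beta_\alpha:=\Bigl(1-\frac1k\Bigr)B_\alpha .
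\end{equation}

A \emph{two-level} variable has mean one, equals $a>1$ with probability $q$, and equals $b\in(0,1)$ otherwise. Its variance is $(a-1)(1-b)$. The next lemma is a form of Gauss quadrature for Chebyshev systems \cite{KS66}. Matching the moment $\E[X^2\log X]$ is what makes it work for all orders simultaneously.

\begin{lemma}\label{lem:two}
Suppose that $X$ is not constant and takes its largest value with probability at least $1/k$. There is a two-level $Y$ with $q\ge1/k$, $\Var Y=\Var X$, and $C_\alpha(Y)\le C_\alpha(X)$ for all $\alpha\ge1$.
\end{lemma}

\begin{proof}
We may assume that $X$ takes at least three values. Let $x_-$ and $x_+$ be the smallest and the largest, and let $\sigma^2=\Var X$. From $\E[(x_+-X)(X-x_-)]>0$ we get $\sigma^2<(x_+-1)(1-x_-)$. The two-level variables $Y$ of variance $\sigma^2$ are parameterized by $a$, with $b=1-\sigma^2/(a-1)$ increasing in $a$. Those with $x_-\le b$ and $a\le x_+$ form a nonempty closed interval. At one end of it $b=x_-$, and at the other $a=x_+$.

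For such $Y$, put $S(w)=\bbP(X>w)-\bbP(Y>w)$ and $\Gamma(c)=\int S(w)w^{c-1}\dd w$. Then
\[
\E X^c-\E Y^c=c\,\Gamma(c),\qquad\Gamma(1)=\Gamma(2)=0 .
\]
The function $S$ is nonpositive below $b$, nonincreasing on $[b,a)$, and nonnegative from $a$ on. So its signs form a subsequence of $(-,+,-,+)$. For large $c$, the sign of $\Gamma(c)$ is the last sign of $S$.

If $a=x_+$, the final $+$ is absent. By Lemma~\ref{lem:signs}, the pattern is then $(-,+,-)$, and $\Gamma$ has only the two simple zeros $1$ and $2$. Hence $\Gamma'(2)<0$. If $b=x_-$, the pattern is likewise $(+,-,+)$, and $\Gamma'(2)>0$. By continuity, we can choose $Y$ with $\Gamma'(2)=0$.

Now $\Gamma$ has three zeros counted with multiplicity. So the pattern is $(-,+,-,+)$, and there are no further zeros. It follows that $\Gamma\ge0$ on $[1,\infty)$ and $\Gamma\le0$ on $(-\infty,1]$. Thus $\E Y^c\le\E X^c$ for all $c\notin(0,1)$. This gives $C_\alpha(Y)\le C_\alpha(X)$ for $\alpha>1$, and for $\alpha=1$ by continuity. Finally, $S$ is negative just below $a$, so $q>\bbP(X\ge a)\ge1/k$.
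\end{proof}

We parameterize two-level variables by $q$ and $\eps=\log(a/b)$. Then $a=\frac{1+v}{q+v}$ and $b=\frac v{q+v}$, and direct substitution gives
\[
U(q,\eps):=\frac1{\Var Y}=\frac{(q+v)^2}{q(1-q)},\qquad F_\alpha(q,\eps):=\frac{C_\alpha(Y)}{\Var Y}=(q+v)G_\alpha(\eps).
\]
Let $\cK=[1/k,1)\times(0,\infty)$. A point of $\cK$ is \emph{stationary} for a function $\Phi$ if $\partial_\eps\Phi=0$ and $\partial_q\Phi\ge0$ there, with $\partial_q\Phi=0$ when $q>1/k$.

\begin{lemma}\label{lem:global}
Let $\alpha\ge1$, $\lambda\in[0,1]$ and $\Phi=\lambda U+(1-\lambda)F_\alpha/\beta_\alpha$. Every stationary point minimizes $\Phi$ on $\cK$. If $\alpha<2$ and $\lambda<1$, every stationary point has $q=1/k$.
\end{lemma}

\begin{proof}
We use different coordinates in two cases.

\paragraph{Case I: $\alpha\ge2$ or $\lambda=1$.} Use $x=\log a>0$ and $y=-\log b>0$, so that $h=(x+y)/2$. The condition $q\ge1/k$ becomes $e^x+(k-1)e^{-y}\le k$, which defines a convex set. Since $q+v=1/(a-b)$, we have
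\begin{equation}\label{eq:logconvex}
U=\frac1{(e^x-1)(1-e^{-y})},\qquad F_\alpha=\frac{e^{(y-x)/2}}{\alpha-1}\cdot\frac{\sinh(\alpha h)}{\sinh h}\cdot\frac{\sinh((\alpha-1)h)}{\sinh h}.
\end{equation}
The function $U$ is log-convex. For $c\ge1$, the second derivative of $\log(\sinh(ch)/\sinh h)$ is $\sinh^{-2}h-c^2\sinh^{-2}(ch)\ge0$. So $F_\alpha$ is log-convex when $\alpha\ge2$. Thus $\Phi$ is convex on a convex set, and stationary points are minimizers.

\paragraph{Case II: $\alpha<2$ and $\lambda<1$.} For smooth $\psi$ we have $\E\psi(Y)=\psi(1)+\Var Y\cdot\psi[b,1,a]$, where $\psi[b,1,a]$ is the second divided difference. Increase $a$ while keeping the variance fixed. Then $b$ increases, and $q$ decreases to $0$ because $q/(1-q)=\Var Y/(a-1)^2$. Along this path, $\E\psi(Y)$ has strictly negative derivative whenever $\psi'''<0$. This applies to $w^\alpha$ and $w^{1-\alpha}$ for $1<\alpha<2$, and to $w\log w$ and $-\log w$. So $\Phi$ has strictly negative derivative along the path. Hence stationary points lie on the line $q=1/k$, and the infimum over $\cK$ equals the infimum over this line.

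It remains to show that on this line $\Phi$ is convex in the coordinate $r=1/(q+v)$. The function $U$ is a multiple of $r^{-2}$, so it is convex. Regard $g=1/G_\alpha$ as a function of $v=(\coth h-1)/2$. For $1<\alpha<2$,
\[
g=\frac{\alpha-1}2\bigl(\coth((\alpha-1)h)-\coth(\alpha h)\bigr),\qquad
\frac{\mathrm dg}{\mathrm dv}=(\alpha-1)\left(\frac{(\alpha-1)\sinh^2h}{\sinh^2((\alpha-1)h)}-\frac{\alpha\sinh^2h}{\sinh^2(\alpha h)}\right).
\]
Since $\alpha-1<1<\alpha$, the first fraction increases in $h$ and the second decreases. As $v$ decreases in $h$, the function $g$ is concave in $v$. Taking a limit, this also holds for $\alpha=1$. Its perspective $r\,g(1/r-q)$ is then positive and concave in $r$. The reciprocal of the perspective is $F_\alpha$, which is therefore convex.
\end{proof}

\subsection{From RDP to zCDP}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $q=s/k$ and $\Psi=\max_{\alpha\ge1}F_\alpha/\beta_\alpha=(q+v)/((1-1/k)\Delta(\rho,\eps))$. Then
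\begin{equation}\label{eq:rk}
r_k(s,\eps)=\frac{(k-1)^2}k\max\{U,\Psi\}.
\end{equation}
On $\cK$, we have $U\to\infty$ as $q\to1$ or $\eps\to0$, and $\Psi\ge\eps/(k\rho)$. So $\max\{U,\Psi\}$ attains its minimum $m$. Let $(q_*,\eps_*)$ be a minimizer. Both functions increase strictly in $q$ for $q\ge1/2$, so $q_*\le1/2$.

\paragraph{Lower bound.} By Theorem~\ref{thm:three}, the maximum defining $\Psi$ is attained at a unique order. Call it $\alpha_*$ when $\eps=\eps_*$. Also, $F_\alpha/\beta_\alpha\to0$ locally uniformly as $\alpha\to\infty$. By Danskin's theorem \cite{Dan67}, $\Psi$ is continuously differentiable, and at $(q_*,\eps_*)$ it has the gradient of $F_{\alpha_*}/\beta_{\alpha_*}$.

The first-order condition for minimizing the maximum of two such functions gives weights $\lambda$ and $1-\lambda$, supported on the functions that attain the maximum, such that $(q_*,\eps_*)$ is stationary for
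\[
\Phi=\lambda U+(1-\lambda)F_{\alpha_*}/\beta_{\alpha_*}.
\]
In particular $\Phi(q_*,\eps_*)=m$. By Lemma~\ref{lem:global}, $\Phi\ge m$ on $\cK$. Equivalently,
\[
m\Var Y\le\lambda+(1-\lambda)C_{\alpha_*}(Y)/\beta_{\alpha_*}
\]
for every two-level $Y$ with $q\ge1/k$. By Lemma~\ref{lem:two}, the same holds for every $X_y$, the constant case being trivial. Integrating with \eqref{eq:budget} gives $mT(M)\le1$. Lemma~\ref{lem:risk} now yields $R^*\ge r^*$.

\paragraph{Upper bound.} If $s_*$ is an integer, thinned subset selection has risk $r^*$. Otherwise let $l=\lfloor s_*\rfloor\ge1$. Since $s_*\le k/2$, we have $k\ge2l+1$. Fix $\eps=\eps_*$, and put $\kappa=kv$ and $z_s=s+\kappa$. Then
\[
T_s=-1+\frac{k+2\kappa}{z_s}-\frac{\kappa(k+\kappa)}{z_s^2},\qquad(k-1)\delta_s=z_sT_s .
\]
Choose a random size $S\in\{l,l+1\}$ with $\E[1/z_S]=1/z_{s_*}$. By Jensen's inequality $\E z_S\ge z_{s_*}$, and so $\E\delta_S\le\delta_{s_*}$. Hence this mixture, thinned at rate $\min\{1,\Delta/\delta_{s_*}\}$, is $\rho$-zCDP.

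We have $\Var(1/z_S)\le1/(4z_{s_*}^2z_lz_{l+1})$ and $z_lz_{l+1}\ge\kappa(\kappa+2l+1)$. Therefore
\[
1-\frac{\E T_S}{T_{s_*}}\le\frac{k+\kappa}{\kappa+2l+1}\cdot\frac1{4s_*(k-s_*)}\le\frac1{2(2l+1)s_*}\le\min\Bigl\{\frac16,\frac1{3s_*^2}\Bigr\}.
\]
The upper bound follows from Lemma~\ref{lem:risk}.

\paragraph{Small alphabets.} Suppose that $s_*>1$, so that $\nabla\Phi=0$ at the minimizer. Since $\partial_\eps U<0$ and $\partial_qF_{\alpha_*}>0$, we must have $0<\lambda<1$ and $\partial_qU<0$. The last inequality is equivalent to $q_*<1/(e^{\eps_*}+1)$. Hence $k>e^{\eps_*}+1$.

Since $0<\lambda<1$, we have $U=\Psi$, that is, $\Delta=\delta_{s_*}$. Lemma~\ref{lem:global} also gives $\alpha_*\ge2$. Note that $\delta_{s_*}\le q_*/(q_*+v)\le\tanh(\eps_*/2)$. As in \eqref{eq:three}, the function $\log(1+(\alpha-1)\Delta\, G_\alpha(\eps_*))$ is then the cumulant generating function, evaluated at $\alpha-1$, of a variable with values in $\{-\eps_*,0,\eps_*\}$. So its slope is at most $\eps_*$. It touches $\rho\alpha(\alpha-1)$ from below at $\alpha_*$, which gives $\eps_*\ge\rho(2\alpha_*-1)\ge3\rho$. Thus $k>e^{3\rho}+1$.
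\end{proof}

\subsection{Asymptotics}

We will use the following consequence of the order $\alpha=2$:
\begin{equation}\label{eq:two}
\frac v{\Delta(\rho,\eps)}\ge\frac{vG_2(\eps)}{B_2}=\frac{1+e^{-\eps}}{e^{2\rho}-1}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For $\rho\le1$, the lower bound follows from \eqref{eq:two}. Adding $N(0,1/\rho)$ noise to each coordinate of the one-hot encoding gives the upper bound $1+k/\rho$.

Let $\rho\ge1$. Since $\delta_s\le1$, Lemma~\ref{lem:Delta} gives
\[
r_k(s,\eps)\ge\tfrac12\exp\Bigl((\log k-\eps)_++\frac{(\eps-\rho)_+^2}{4\rho}\Bigr).
\]
The exponent is convex in $\eps$. It is minimized at the median of $\rho$, $\log k$ and $3\rho$, where it yields the stated rates. Conversely, take this $\eps$ and $s=\max\{1,\lfloor ke^{-\eps}\rfloor\}$. Then $s\le k/2$ and $kv\le4s$, so $\delta_s\ge1/10$. Also $\Delta\ge\gamma(\eps)/5$. Hence $r_k(s,\eps)\le50s/\gamma(\eps)$, which matches the lower bound.
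\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:V}]
By \eqref{eq:rk}, $R^*\ge r^*\ge(k-1)^2V(\rho)/k$. For fixed $(q,\eps)$, we also have $R^*\le r_k(\lceil kq\rceil,\eps)$ for large $k$. Together these give the limit.

\paragraph{Large $\rho$.} By \eqref{eq:two}, $V(\rho)\ge e^{-2\rho}$. For the upper bound take $\eps=3\rho$ and $q=e^{-4\rho}$. The ratio \eqref{eq:ratio} is at least $(1-o(1))e^{-\rho}$ for $t\ge1/2$, and at least $(\frac13-o(1))e^{-3\rho/4}$ for $t\le1/2$. So $\Delta\ge(1-o(1))e^{-\rho}$, and both terms in the definition of $V$ are at most $(1+o(1))e^{-2\rho}$.

\paragraph{Small $\rho$.} As $\eps\to0$, uniformly in $q$,
\begin{equation}\label{eq:small}
\eps(q+v)=1-\eps(\tfrac12-q)+O(\eps^2).
\end{equation}
For the upper bound choose $\eps$ with $\eps\coth h-2=\rho$, so that $\eps^2\sim6\rho$. The last step in the proof of Theorem~\ref{thm:three} gives $\Delta=\rho/\eps$. Choose $q<1/2$ with $q(1-q)=\rho/\eps^2$. Then $\eps(\frac12-q)\sim\sqrt{\rho/2}$. The two terms in $V$ are $\eps^2(q+v)^2/\rho$ and $\eps(q+v)/\rho$, so \eqref{eq:small} gives the upper bound.

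For the lower bound, consider any $(q,\eps)$ at which both terms are at most $1/\rho$. Fix $c>\sqrt6$, and fix $t>0$ so small that $4\sinh^2(ct/2)>c^2(e^{t^2}-1)$. Let $\alpha=t/\sqrt\rho$, which is at least $2$ for small $\rho$. The function
\[
\eps\mapsto\frac{\rho\,vG_\alpha(\eps)}{B_\alpha}=\frac{\rho\,e^{-h}\sinh(\alpha h)\sinh((\alpha-1)h)}{(e^{\rho\alpha(\alpha-1)}-1)\sinh^2h}
\]
is log-convex, as in \eqref{eq:logconvex}. Its limit at $\eps=0$ is less than $1$. For small $\rho$, it exceeds $1$ at $\eps=c\sqrt\rho$, and hence at all larger $\eps$. But it is at most $\rho v/\Delta\le1$ at our point. Therefore $\eps^2\le(6+o(1))\rho$.

The bound on the first term and \eqref{eq:small} now give $\eps^2q(1-q)\ge(1-o(1))\rho$. So
\[
\eps^2(\tfrac12-q)^2=\tfrac14\eps^2-\eps^2q(1-q)\le(\tfrac12+o(1))\rho .
\]
Since $\Delta\le\rho/\eps$, the second term is at least $\eps(q+v)/\rho$. Applying \eqref{eq:small} completes the proof.
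\end{proof}

\subsection{Optimality of the Constant $3$}

\begin{proposition}\label{prop:three}
Suppose that Theorem~\ref{thm:pure} holds with some absolute constant and some function $\eps'(\rho)$ in place of $\eps(\rho)$. Then $\eps'(\rho)\ge3\rho-O(\sqrt\rho)$ as $\rho\to\infty$.
\end{proposition}

\begin{proof}
Let $\theta$ be uniform on $[k]$, with $k\ge e^{3\rho}$. By Parseval's identity, $T(M)$ is the sum of $I_M(f)$ over an orthonormal basis of scores. Corollary~\ref{cor:rates} and Lemma~\ref{lem:risk} give $T^*=\Omega(e^{2\rho})$. So some $M'$ that is $\rho$-zCDP and $\eps'(\rho)$-DP has $T(M')=\Omega(e^{2\rho})$.

Let $\eps=\max\{\rho,\eps'(\rho)\}$. We may assume that $\eps\le3\rho$. The likelihood ratios of $M'$ satisfy $W_x\le e^\eps$. Using \eqref{eq:moment} with $t=(\eps-\rho)/(2\rho)\in[0,1]$,
\[
T(M')\le e^{(1-t)\eps+\rho t(t+1)}=e^{2\rho-(3\rho-\eps)^2/(4\rho)} .
\]
Hence $3\rho-\eps=O(\sqrt\rho)$. For large $\rho$ this also forces $\eps=\eps'(\rho)$.
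\end{proof}

\section{Conclusion}

On finite domains, pure DP randomizers with tight accounting attain a constant fraction of the Fisher information that local zCDP allows at a given distribution. For large-sample distribution estimation they attain the optimal constant, up to the rounding of the subset size.

Three questions remain. When $s_*$ is not an integer, Theorem~\ref{thm:sharp} leaves a gap, and we do not determine the exact risk. We do not know the best factor in Theorem~\ref{thm:exchange}. Finally, the randomizer in Theorem~\ref{thm:pure} depends on the input distribution, and it would be useful to have a counterpart for non-interactive protocols with a fixed number of users.

\end{document}
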